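# The exchange rate between robustness and efficiency under covariate shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under covariate shift, the unweighted likelihood is efficient when the model is correct, and the importance-weighted likelihood is consistent when it is not. We determine how much of both properties one procedure can have. The density ratio is assumed known, and the quotient $\kappa$ of its largest and smallest values is assumed finite.

In normal regression with known variance, an arbitrary learning procedure is converted into a predictive density that uses twice the sample. For any $S>1$, its risk is at most twice the risk of the procedure under correct specification at $S$ times the noise variance, plus $2+\kappa/(S-1)$ times the approximation error on the target. There is no remainder term and no condition on the model. A version for general conditional densities holds under bounded likelihood ratios. For every pair of covariate distributions, this exchange is optimal up to constants in the worst case over models.

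For linear models, the exact asymptotic worst-case frontier of all plug-in estimators is traced by the powers of the density ratio. The square root is within a factor $(1+\sqrt\kappa)^2/(4\sqrt\kappa)$ of the best weight in hindsight. No data-driven rule improves the order $\sqrt\kappa$ in the worst case, whereas selection by the importance-weighted information criterion can lose a factor of order $\kappa$. For nested linear models, the worst-case price relative to approximation error plus least squares variance is of exact order $\sqrt{\kappa\log\kappa}$ for large $\kappa$.

**Keywords:** Bayesian predictive density; Importance weighting; Information criterion; Kantorovich inequality; Misspecification; Oracle inequality.

## 1 Introduction

Suppose that $(x_t,y_t)$, $t=1,\dots,n$, are drawn independently from $q_0(x)q(y|x)$, and that predictions will be used under another covariate density $q_1(x)$. Both $q_0$ and $q_1$ are known, and $q_1\ll q_0$. Write $E_i$ and $\|\cdot\|_i$ for the expectation and the $L^2$ norm under $q_i(x)q(y|x)$. A predictive density $p$ is judged by
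$$D(q,p)=E_1\log\{q(y|x)/p(y|x)\}.$$
Let $\rho=q_1/q_0$, let $\rho_-$ and $\rho_+$ be its essential infimum and supremum under $q_0$, and put
$$\kappa=\rho_+/\rho_-.$$
We assume $\kappa<\infty$ unless stated otherwise.

Shimodaira (1998) showed that the log-likelihood should asymptotically be weighted by $\rho$ if the model is wrong, and left unweighted if it is right. For the situations in between, he proposed the weights $\rho^\lambda$, $0\le\lambda\le1$, and an information criterion for choosing $\lambda$ together with the model. He set aside the search over all weight functions, and left open the expected loss after selection. Behind these questions is a more basic one: how close can any procedure come to having both advantages at once?

To state it, consider normal regression with known variance,
$$y=f(x)+\epsilon,\qquad \epsilon\sim N(0,\sigma^2). \tag{1.1}$$
The risk of a predictive density $\hat p$ based on $n$ observations is $r_n(f)=2\sigma^2E\,D(q,\hat p)$. For $\hat p=N(\hat f(x),\sigma^2)$ it equals $E\|\hat f-f\|_1^2$. For a model $\mathcal F$, put
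$$\delta(f)=\inf_{g\in\mathcal F}\|f-g\|_1,\qquad M_n(\mathcal F)=\inf_{\hat g}\sup_{g\in\mathcal F}E_g\|\hat g-g\|_1^2 .$$
The first quantity is the approximation error on the target. The second is the minimax risk under correct specification, for the given pair $(q_0,q_1)$. It includes whatever the model gains by extrapolation. We ask for which $A$ and $S$ one procedure can have risk at most
$$A\,\delta(f)^2+S\,M_n(\mathcal F)\quad\text{for all } f. \tag{1.2}$$

Up to constants, and in the worst case over models, the answer is that $AS$ must reach $\kappa$. We prove sufficiency, with twice the sample, for every star-shaped $\mathcal F$. It follows from a conversion that applies to any procedure and any model (Theorem 1). Necessity holds for every $(q_0,q_1)$, already in one-parameter models (Theorem 2).

For plug-in estimators in linear models we obtain the exact asymptotic boundary, and the weights $\rho^\lambda$ lie on it. This gives the optimal worst-case order of the loss after selecting the weight, and after selecting among nested linear models (Theorems 3 and 4). In particular, the fixed choice $\lambda=1/2$ has a strictly better worst-case guarantee than the information criterion for every $\kappa>1$.

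Earlier work mostly concerns the two ends of the exchange. Under correct specification, Ge et al. (2024) proved the optimality of maximum likelihood in regular models, and Ma et al. (2023) and Zamolodtchikov (2026) obtained nonparametric rates. Ge et al. also showed that full weighting is minimax in certain misspecified problems. For finite classes, Amortila et al. (2024) obtained a constant factor on the sup-norm approximation error without knowing $\rho$. Their statistical term is the worst-case quantity $\rho_+\log|\mathcal F|/n$, which can be far larger than $M_n(\mathcal F)$.

Between the ends, Lei et al. (2021) studied minimax linear estimation with approximation error. Tuned compromises were proposed by Sugiyama et al. (2007), Yamamoto & Wainwright (2026) and Zhang et al. (2026). The compromise between a precise estimator and an unbiased one in a normal experiment was studied by Bickel (1984) and Armstrong et al. (2025). Hanneke et al. (2023) found obstacles to model selection in transfer classification. To our knowledge, the attainable pairs in (1.2) have not been determined before.

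Section 2 gives an example, and Section 3 the general conversion. Section 4 contains the lower bounds and the exact frontier. Sections 5 and 6 treat the selection of the weight and of the model. Section 7 gives geometrical interpretations, and Section 8 closes with remarks. Proofs are collected in the appendix.

## 2 Illustrative example with two strata

Let $x\in\{1,2\}$, with $q_0(2)=\alpha<\beta=q_1(2)$, so that $\kappa=\beta(1-\alpha)/\{\alpha(1-\beta)\}$. The model is a constant, and the true stratum means differ by $\Delta$. Then $\delta^2=\beta(1-\beta)\Delta^2$.

Weighted least squares (WLS) has the form $(1-u)\bar y_1+u\bar y_2$. With the stratum sizes fixed at their expectations, its risk is $A(u)\delta^2+S(u)\sigma^2/n$, where
$$A(u)=1+\frac{(\beta-u)^2}{\beta(1-\beta)},\qquad S(u)=1+\frac{(u-\alpha)^2}{\alpha(1-\alpha)}. \tag{2.1}$$
No weighting gives $u=\alpha$ and $S=1$. Full weighting gives $u=\beta$ and $A=1$.

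Define the Kantorovich constant
$$K(s)=\frac{(1+s)^2}{4s}=\cosh^2\big(\tfrac12\log s\big).$$
If the odds of $\alpha$ and $\beta$ are $\kappa^{-\lambda}$ and $\kappa^{1-\lambda}$, the weight $\rho^\lambda$ gives $u=1/2$, and
$$A=K(\kappa^{1-\lambda}),\qquad S=K(\kappa^\lambda). \tag{2.2}$$
We shall see that no linear model is worse for $\rho^\lambda$ than this one, and that no estimator of the constant improves both factors here.

*Table 1: The factors (2.2) for $\kappa=100$.*

| $\lambda$ | 0 | 1/4 | 1/2 | 3/4 | 1 |
|---|---|---|---|---|---|
| $A$ | 25.50 | 8.41 | 3.03 | 1.37 | 1 |
| $S$ | 1 | 1.37 | 3.03 | 8.41 | 25.50 |

## 3 Bayesian conversion of an arbitrary procedure

A general procedure need not accept weights, and its risk need not split into bias and variance. We therefore perturb its input at random, and treat the perturbation as an unknown parameter.

Let $p_u(y|x)$ be a measurable family of conditional densities, with a prior $\Pi$ on $u$. Given $n$ observations, define weighted posteriors and their averaged predictive density by
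$$\Pi_t(du)\propto\Pi(du)\prod_{s\le t}p_u(y_s|x_s)^{\rho(x_s)/\rho_+},\qquad
\bar p=\frac1{n+1}\sum_{t=0}^n\int p_u\,\Pi_t(du). \tag{3.1}$$
Take $\Pi_t=\Pi$ if the normalization fails. This combines Shimodaira's weighted posterior with the progressive mixture of Yang (2000) and Catoni (2004). The next lemma is their bound with weights inserted.

**Lemma 1** *If $\rho_+<\infty$, then for every $q$ and every probability measure $\Pi'$,*
$$E\,D(q,\bar p)\le\int D(q,p_u)\,\Pi'(du)+\frac{\rho_+}{n+1}\mathrm{KL}(\Pi'\|\Pi).$$

Now let $\mathcal A$ be any measurable learning procedure, fix $S>1$, and suppose that $2n$ observations are available. The first $n$ define $p_u$ and $\Pi$ in one of two ways.

* *Added noise.* In (1.1), let $u_1,\dots,u_n$ be independent $N(0,(S-1)\sigma^2)$ under $\Pi$. Let $\hat f_u$ be the regression function returned by $\mathcal A$ from the pairs $(x_t,y_t+u_t)$, and put $p_u=N(\hat f_u(x),\sigma^2)$.
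* *Random weights.* Let $u_1,\dots,u_n$ be independent Bernoulli$(1/S)$ under $\Pi$. Let $p_u$ be the conditional density returned by $\mathcal A$ from the observations with $u_t=1$.

The other $n$ observations are used in (3.1).

**Theorem 1** *Assume only that $\rho_+<\infty$.*

*(a) In (1.1), for any function $g$, let $\hat g$ be the output of $\mathcal A$ on $n$ observations with covariate density $q_0$, regression function $g$ and normal noise of variance $S\sigma^2$. With added noise, $\bar p$ satisfies, for all $f$,*
$$r_{2n}(f)\le\inf_g\Big\{E\|\hat g-f\|_1^2+\frac{\rho_+}{S-1}\|f-g\|_0^2\Big\}. \tag{3.2}$$
*In particular, if $\kappa<\infty$,*
$$r_{2n}(f)\le\inf_g\Big\{2E\|\hat g-g\|_1^2+\Big(2+\frac{\kappa}{S-1}\Big)\|f-g\|_1^2\Big\}. \tag{3.3}$$

*(b) Let $q(y|x)$ be arbitrary. For a conditional density $p$, let $\hat p$ be the output of $\mathcal A$ on a sample from $q_0(x)p(y|x)$ of size Binomial$(n,1/S)$. With random weights,*
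$$E\,D(q,\bar p)\le\inf_{p\,\le\, Sq}\Big\{E\,D(q,\hat p)+\frac{\rho_+}{S-1}E_0\Big(\frac pq-1\Big)^2\Big\}. \tag{3.4}$$

The converted procedure thus performs as if its training responses had come from any nearby distribution, at a charge proportional to the squared distance. The infimum in (3.3) runs over all $g$. Hence any adaptivity that $\mathcal A$ has at noise variance $S\sigma^2$, for example to sparsity or smoothness, is inherited.

**Corollary 1** *(a) In (1.1), let $\mathcal F$ be star-shaped about one of its elements, and let $M>M_n(\mathcal F)$. For each $S>1$, some predictive density satisfies*
$$r_{2n}(f)\le\{2+\kappa/(S-1)\}\,\delta(f)^2+2SM\quad\text{for all }f.$$
*The choice $S=1+\sqrt{\kappa/2}$ gives*
$$r_{2n}(f)\le(2+\sqrt{2\kappa})\,\{\delta(f)^2+M\}. \tag{3.5}$$

*(b) In Theorem 1(b), suppose that the ratios between $q$, $p$ and the outputs of $\mathcal A$ are all at most $\Gamma\le S$. Then*
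$$E\,D(q,\bar p)\le8\Gamma\Big\{E\,D(p,\hat p)+\Big(1+\frac\kappa{S-1}\Big)D(q,p)\Big\}.$$

Part (a) covers all convex classes and all cones, including sparse and low-rank models. No formula for $M_n(\mathcal F)$ is needed.

If a point prediction is wanted and $|f|\le T$, clip the outputs of $\mathcal A$ to $[-T,T]$ and take the mean $\bar f$ of $\bar p$. By Hoeffding's lemma, $\bar p(\cdot|x)$ is sub-Gaussian with variance proxy $\sigma^2+T^2$. The variational formula for the Kullback–Leibler divergence then gives $E\|\bar f-f\|_1^2\le(1+T^2/\sigma^2)\,r_{2n}(f)$.

Running a learner on altered data and validating its outputs is the idea behind the reductions of Hopkins et al. (2022) and Ben-David et al. (2023). The latter also show that learnability of densities does not always survive misspecification, so some restriction is needed in Corollary 1(b). These reductions enumerate the alterations and pay for their number. With a prior on them, the cost of validation vanishes together with the misspecification. This is essential here, because even a fixed cost of $\sigma^2\rho_+/n$ can be about $\kappa$ times $M_n(\mathcal F)$.

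## 4 The exact frontier in linear regression

From now on we assume (1.1), with $f\in L^2(q_1)$. A *linear model* is $V=\{\theta'\phi(x):\theta\in\mathbb R^m\}$, where $m\ge1$, $\phi$ is bounded, and $E_0\phi\phi'$ is non-singular. A *plug-in* procedure predicts by $N(\hat f(x),\sigma^2)$, where $\hat f\in V$ may depend on the data in any way.

For a weight $w(x)$, put $\Sigma(w)=E_0(w\phi\phi')$, $\Sigma_0=\Sigma(1)$ and $\Sigma_1=\Sigma(\rho)$. Define
$$f_w=\phi'\Sigma(w)^{-1}E_0(w\phi f),\qquad v(w)=\sigma^2\operatorname{tr}\{\Sigma_1\Sigma(w)^{-1}\Sigma(w^2)\Sigma(w)^{-1}\},$$
$$R_n(f,w)=\|f-f_w\|_1^2+v(w)/n .$$
Write $v=v(1)$. The Gauss–Markov inequality (Shimodaira, 1998, Lemma 4) says that $v(w)\ge v$. Hence every weight for which these quantities exist satisfies
$$R_n(f,w)\ge\delta(f)^2+v/n. \tag{4.1}$$

Let $\operatorname{osc}w$ be the quotient of the essential supremum and infimum of $w$. The following are forms of the Kantorovich inequality (see Marshall & Olkin, 1990).

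**Lemma 2** *If $w$ is bounded above and away from zero, then*
$$\|f-f_w\|_1^2\le K(\operatorname{osc}(w/\rho))\,\delta(f)^2,\qquad v(w)\le K(\operatorname{osc}w)\,v.$$

Our asymptotic statements are uniform in $f$. We write $a_n(f)\mathrel{\dot\le}b_n(f)$ if there is a sequence $\varepsilon_n\to0$ such that
$$a_n(f)\le(1+\varepsilon_n)b_n(f)+\varepsilon_n\|f\|_1^2/n\quad\text{for all }f.$$
The last term allows for rare degenerate designs. A procedure *attains* $(A,S)$ if $r_n(f)\mathrel{\dot\le}A\delta(f)^2+Sv/n$.

Let $\hat f_\lambda$ be WLS with weight $w=\rho^\lambda$, set to zero unless the sample version of $\Sigma(w)$ is at least $\Sigma(w)/2$.

**Lemma 3** *The risk of $\hat f_\lambda$ satisfies $r_n(f)\mathrel{\dot\le}R_n(f,\rho^\lambda)\mathrel{\dot\le}r_n(f)$, uniformly in $\lambda\in[0,1]$.*

**Theorem 2** *Fix any $(q_0,q_1)$ with $1<\kappa<\infty$, and let $A,S\ge1$.*

*(a) In every linear model, $\hat f_\lambda$ attains $(K(\kappa^{1-\lambda}),K(\kappa^\lambda))$. The same pair is attained by a plug-in procedure that converges in probability to the best target fit $f_\rho$ for each fixed $f$.*

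*(b) If in every one-parameter linear model some plug-in procedure attains $(A,S)$, then*
$$\operatorname{arcosh}\sqrt A+\operatorname{arcosh}\sqrt S\ \ge\ \tfrac12\log\kappa. \tag{4.2}$$
*Equivalently, $A\ge K(\kappa^{1-\lambda})$ and $S\ge K(\kappa^\lambda)$ for some $\lambda\in[0,1]$.*

*(c) If in every one-parameter linear model some predictive density attains $(A,S)$, then $AS\ge\kappa/36$.*

Parts (a) and (b) determine the frontier exactly. Neither a search over all weights nor a non-linear estimator of $\theta$ gives a better general guarantee than the powers of $\rho$.

Part (c) shows that Theorem 1 cannot be improved in order. Applied to least squares, (3.3) attains $(2+\kappa/(S-1),\,4S)$, and the product of these factors is at most $16\kappa$ for $2\le S\le\kappa$.

## 5 Selection of the weight

For known $\sigma$, Shimodaira's criterion is, up to an additive constant,
$$\mathrm{IC}_w=\sigma^{-2}\sum_{t=1}^n\rho(x_t)\,\hat\epsilon_t^{\,2}\,(1+2\hat h_t), \tag{5.1}$$
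where $\hat\epsilon_t$ and $\hat h_t$ are the residuals and leverages of WLS. The purpose of minimizing it is to approach the best weight in hindsight. The next theorem says how closely this can be done.

**Theorem 3** *(a) In every linear model, $\hat f_{1/2}$ satisfies*
$$r_n(f)\mathrel{\dot\le}K(\sqrt\kappa)\,\{\delta(f)^2+v/n\}\le K(\sqrt\kappa)\,\inf_wR_n(f,w).$$

*(b) For each $\kappa\ge16$ there is a pair $(q_0,q_1)$ on three points with the following property. In the constant model, any predictive density with $r_n(f)\mathrel{\dot\le}C\min_\lambda R_n(f,\rho^\lambda)$ has $C\ge c\sqrt\kappa$, where $c>0$ is an absolute constant.*

*(c) For each $\kappa>1$ there is a pair $(q_0,q_1)$ on two points with the following property. In the constant model with $f=0$, WLS with $\lambda$ chosen by (5.1) has*
$$\liminf_{n\to\infty}\frac{r_n(f)}{\min_\lambda R_n(f,\rho^\lambda)}\ge1+c_*\{K(\kappa)-1\}, \tag{5.2}$$
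*where $c_*=E\{(Z-Z^{-1})^2;|Z|>1\}=0.3332\ldots$ for $Z\sim N(0,1)$.*

Thus the fixed weight $\sqrt\rho$ competes with all weight functions at the price $K(\sqrt\kappa)\sim\sqrt\kappa/4$. No rule achieves a smaller order in the worst case, even against the powers of $\rho$ alone.

The right side of (5.2) exceeds $\kappa/13$. It also exceeds $K(\sqrt\kappa)$ for every $\kappa>1$, because $c_*>1/4$ and $K(\kappa)-1\ge4\{K(\sqrt\kappa)-1\}$. At $\kappa=100$ the two values are $9.17$ and $3.03$. The reason is that (5.1) evaluates each candidate with the full weight $\rho$. A fixed fraction of the variance of full weighting therefore returns through the selection.

## 6 Selection of the model

Let $V_1\subset\dots\subset V_J$ be linear models, with approximation errors $\delta_j(f)$ and least squares variances $v_j/n$. Put
$$b_n(f)=\min_j\{\delta_j(f)^2+v_j/n\}.$$
By (4.1), $b_n(f)$ is no larger than $R_n(f,w)$ for any pair of a weight and a model.

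**Theorem 4** *There are absolute constants $c,C>0$ for which the following hold.*

*(a) For every finite nested family of linear models, some predictive density satisfies*
$$r_n(f)\mathrel{\dot\le}C\sqrt{\kappa\log(e\kappa)}\;b_n(f).$$

*(b) For each $\kappa\ge16$ there are a pair $(q_0,q_1)$ on three points and two nested linear models for which $r_n(f)\mathrel{\dot\le}C'b_n(f)$ implies $C'\ge c\sqrt{\kappa\log\kappa}$, whatever the predictive density.*

The factor in (a) does not depend on the number of models or on their dimensions. The proof shows how Theorem 1 is used: we construct a selection rule only for the case where one model is exactly correct, and then convert it.

## 7 Geometrical interpretations

The number $\log\kappa$ is the distance from $q_0$ to $q_1$ in Hilbert's projective metric. A weight defines a third density $q_w\propto wq_0$. By Lemma 2, its efficiency and robustness factors are at most $\cosh^2$ of half its distances to $q_0$ and to $q_1$, respectively. For these factors, (4.2) is the triangle inequality. Equality holds along any geodesic, and the path $q_0^{1-\lambda}q_1^\lambda$ is one. Theorem 2(b) says that plug-in estimators of every other kind obey the same inequality.

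The midpoint has a second description, which remains useful when $\kappa=\infty$. Embed the model in $L^2(dx)$ twice, as $\sqrt{q_0}\,V$ and as $\sqrt{q_1}\,V$. Let $\omega$ be the largest principal angle between these subspaces. Then $\cos\omega$ is the smallest singular value of $\Sigma_0^{-1/2}\Sigma(\sqrt\rho)\Sigma_1^{-1/2}$.

**Lemma 4** *Let $\Sigma_0$ and $\Sigma_1$ be finite and non-singular, with no bounds on $\rho$ or $\phi$. Then*
$$R_n(f,\sqrt\rho)\le\{\delta(f)^2+v/n\}/\cos^2\omega\quad\text{for all }f\in L^2(q_1).$$

At $\lambda=1/2$, a single angle thus controls both the bias and the variance. It can be computed before any response is observed.

## 8 Concluding remarks

The lower bounds are worst-case statements. In a particular model another exponent may be better than $1/2$, and at a particular $f$ the information criterion may do better than any of these guarantees. The exact constants of Theorem 2 concern plug-in procedures. For general predictive densities, and for comparison with the best $\lambda$, only the order has been determined.

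The conversion in Section 3 integrates over $n$-dimensional perturbations, and we make no claim of computational efficiency for it. In a linear model, one WLS fit suffices. The effect of estimating $\rho$ is not covered.

## A Appendix

**Proof of Lemma 1.** We may assume that the right side is finite. Adjoin an independent $(n+1)$th observation. Put $z_t=(x_t,y_t)$, $a_t=\rho(x_t)/\rho_+\in[0,1]$, $\bar p_t=\int p_u\,d\Pi_t$, and
$$W_t=\int\prod_{s\le t}(p_u/q)(z_s)^{a_s}\,\Pi(du).$$
Since $EW_t\le1$, each $W_t$ is finite almost surely. By Jensen's inequality,
$$-\log W_{n+1}\le\int\sum_{t=1}^{n+1}a_t\log(q/p_u)(z_t)\,\Pi'(du)+\mathrm{KL}(\Pi'\|\Pi).$$
The right side has expectation $(n+1)\rho_+^{-1}\int D(q,p_u)\,d\Pi'+\mathrm{KL}(\Pi'\|\Pi)$. In particular, all $W_t$ are positive almost surely.

Concavity of $s\mapsto s^{a}$ gives $W_{t+1}/W_t\le(\bar p_t/q)(z_{t+1})^{a_{t+1}}$. Taking logarithms, summing and taking expectations, we obtain
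$$\rho_+^{-1}\sum_{t=0}^nE\,D(q,\bar p_t)\le E(-\log W_{n+1}).$$
Convexity of $D(q,\cdot)$ finishes the proof. ∎

**Proof of Theorem 1.** We apply Lemma 1 conditionally on the first half of the sample. The measure $\Pi'$ may depend on that half and on the truth, since the procedure does not use it.

(a) Under $\Pi'$, let the $u_t$ be independent $N(g(x_t)-f(x_t),(S-1)\sigma^2)$. Then
$$E\,\mathrm{KL}(\Pi'\|\Pi)=\frac{n\|f-g\|_0^2}{2(S-1)\sigma^2}.$$
Under the joint law of the first half and $u\sim\Pi'$, the pairs $(x_t,y_t+u_t)$ are independent observations with regression function $g$ and noise $N(0,S\sigma^2)$. Hence $\hat f_u$ has the law of $\hat g$. Since $2\sigma^2D(q,p_u)=\|\hat f_u-f\|_1^2$, Lemma 1 gives (3.2). For (3.3), use $\|\hat g-f\|_1^2\le2\|\hat g-g\|_1^2+2\|g-f\|_1^2$ and $\|\cdot\|_0^2\le\|\cdot\|_1^2/\rho_-$.

(b) Put $\ell=p/q\le S$. Under $\Pi'$, let the $u_t$ be independent Bernoulli$(\ell(z_t)/S)$. Each observation is then retained with marginal probability $1/S$, and has density $q_0p$ given that it is retained. Hence $p_u$ has the law of $\hat p$. Bounding each Bernoulli divergence by the $\chi^2$ divergence gives
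$$\mathrm{KL}(\Pi'\|\Pi)\le\sum_{t=1}^n\frac{(\ell(z_t)-1)^2}{S-1}.$$
Lemma 1 now gives (3.4). ∎

**Proof of Corollary 1.** (a) Let $\mathcal F$ be star-shaped about $g_0$. Given data from $g\in\mathcal F$ with noise variance $S\sigma^2$, replace $y$ by $g_0(x)+(y-g_0(x))/\sqrt S$. The new data have noise variance $\sigma^2$ and regression function $g_0+(g-g_0)/\sqrt S\in\mathcal F$. Apply an estimator with maximum risk at most $M$, and undo the transformation. This defines $\mathcal A$ with $E\|\hat g-g\|_1^2\le SM$ on $\mathcal F$, and (3.3) applies.

(b) Let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2dy$. For densities whose ratios are at most $\Gamma$, we have $H^2\le\mathrm{KL}\le\chi^2\le4\Gamma H^2$. The triangle inequality for $H$ gives $D(q,\hat p)\le8\Gamma\{D(q,p)+D(p,\hat p)\}$. Also $\rho_+E_0(p/q-1)^2\le4\Gamma\kappa D(q,p)$. Insert both bounds in (3.4). ∎

**Proof of Lemma 2.** If $a\le h\le b$, then
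$$h^2+ab\le(a+b)h. \tag{A.1}$$
First take $h=w/\rho$, with essential bounds $a$ and $b$, and put $e=f-f_w$. The normal equations say that $E_1(heg)=0$ for $g\in V$. Thus $E_1(he^2)=E_1\{he(f-f_\rho)\}\le\|he\|_1\delta(f)$. By (A.1),
$$2\sqrt{ab}\,\|he\|_1\|e\|_1\le\|he\|_1^2+ab\|e\|_1^2\le(a+b)\|he\|_1\,\delta(f),$$
which proves the first inequality.

Next take $h=w$, and choose coordinates with $\Sigma_0=I$. By (A.1),
$$\Sigma(w)^{-1}\Sigma(w^2)\Sigma(w)^{-1}\le(a+b)\Sigma(w)^{-1}-ab\,\Sigma(w)^{-2}\le\frac{(a+b)^2}{4ab}I .$$
Taking the trace against $\sigma^2\Sigma_1$ proves the second. ∎

**Proof of Lemma 3.** Let $w=\rho^\lambda$ and $e=f-f_w$. The constants below do not depend on $f$ or $\lambda$. Let $G$ be the event $\hat\Sigma(w)\ge\Sigma(w)/2$, where hats denote sample versions. Hoeffding's inequality, applied to each entry, gives $P(G^c)=O(e^{-cn})$. On $G^c$ the loss is $\|f\|_1^2$.

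On $G$ we have $\hat f_\lambda-f=-e+\xi+\nu$, where
$$\xi=\phi'\hat\Sigma(w)^{-1}\frac1n\sum_t(w\phi e)(x_t),\qquad \nu=\phi'\hat\Sigma(w)^{-1}\frac1n\sum_t(w\phi)(x_t)\epsilon_t .$$
Since $E_0(w\phi e)=0$ and $w\phi$ is bounded, $E(1_G\|\xi\|_1^2)=O(n^{-1})\|e\|_1^2$. Therefore
$$E(1_G\|e-\xi\|_1^2)=\{1+O(n^{-1/2})\}\|e\|_1^2.$$

Given the covariates, $\nu$ is centred normal, so its cross term has mean zero. The conditional mean of $n\|\nu\|_1^2$ is $v(w)$ with $\Sigma(w)$ and $\Sigma(w^2)$ replaced by their sample versions. This is a Lipschitz function of those matrices on $G$. Hence $nE(1_G\|\nu\|_1^2)=v(w)+O(n^{-1/2})$, and both inequalities follow. ∎

**Proof of Theorem 2.** (a) The first claim follows from Lemmas 2 and 3.

For the second, let $\tilde f$ be the projection of $\hat f_\lambda$ onto the ball in $(V,\|\cdot\|_1)$ with centre $\hat f_1$ and radius $n^{-1/4}$. It is consistent for $f_\rho$ because $\hat f_1$ is. Let $\zeta=(\|\hat f_1-f_\rho\|_1-n^{-1/4})_+$, the distance from $f_\rho$ to the ball. The projection is non-expansive, so $\|\tilde f-f_\rho\|_1\le\|\hat f_\lambda-f_\rho\|_1+\zeta$. By Pythagoras' theorem,
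$$\|\tilde f-f\|_1\le\|\hat f_\lambda-f\|_1+\zeta.$$

Use the preceding decomposition with $\lambda=1$. On $G$ we have $\zeta^2\le2\|\xi\|_1^2+2n^{1/2}\|\nu\|_1^4$, and on $G^c$ we have $\zeta\le\|f\|_1$. Thus
$$E\zeta^2=O(n^{-1})\delta(f)^2+O(n^{-3/2})+O(e^{-cn})\|f\|_1^2,$$
and $\tilde f$ attains the same pair.

(b) Choose disjoint sets $X_1,X_2$ of positive probability on which $\rho$ is close to $\rho_-$ and to $\rho_+$, respectively. Then
$$\kappa'=\frac{q_1(X_2)/q_0(X_2)}{q_1(X_1)/q_0(X_1)}>1$$
can be made arbitrarily close to $\kappa$. Let $\phi$ be a positive constant on each $X_i$ and zero elsewhere, with $\|\phi\|_0=1$. Put $\alpha=E_0(\phi^21_{X_2})$ and $\beta=E_1(\phi^21_{X_2})/\|\phi\|_1^2$. Any $\alpha\in(0,1)$ can be obtained, and the odds of $\beta$ are $\kappa'$ times those of $\alpha$.

Consider the truths equal to $\sigma n^{-1/2}\theta_i\phi$ on $X_i$ and zero elsewhere. Set $\mu=(1-\alpha)\theta_1+\alpha\theta_2$ and $\Delta=\theta_2-\theta_1$. We measure losses in units of $v/n=\sigma^2\|\phi\|_1^2/n$. Then $\delta^2=\beta(1-\beta)\Delta^2$, and the loss of $\sigma n^{-1/2}\theta\phi$ is
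$$\{\theta-\mu-(\beta-\alpha)\Delta\}^2+\beta(1-\beta)\Delta^2 .$$

Give $\mu$ and $\Delta$ independent priors $N(0,T^2)$ and $N(0,\tau^2)$. Given the covariates, the data amount to independent normal observations of $\theta_1$ and $\theta_2$, whose precisions tend almost surely to $1-\alpha$ and $\alpha$. At these limiting precisions, $\mu$ and $\Delta$ are observed independently with variances $1$ and $s^2=1/\{\alpha(1-\alpha)\}$. Their posterior covariance therefore tends to the diagonal matrix with entries $T^2/(1+T^2)$ and
$$\frac{\tau^2s^2}{\tau^2+s^2}=(1-\gamma)^2\tau^2+\gamma^2s^2,\qquad \gamma=\frac{\tau^2}{\tau^2+s^2}.$$

Average the assumed risk bound over the prior. The term $\varepsilon_n\|f\|_1^2/n$ contributes $o(n^{-2})$ and is negligible. Apply Fatou's lemma to the Bayes risk, and then let $T\to\infty$. With $u=\alpha+\gamma(\beta-\alpha)$ and the functions in (2.1), we obtain
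$$S+A\beta(1-\beta)\tau^2\ \ge\ S(u)+A(u)\beta(1-\beta)\tau^2. \tag{A.2}$$

If (4.2) fails, choose $\kappa'$ and $\lambda\in(0,1)$ such that $A<K(\kappa'^{\,1-\lambda})$ and $S<K(\kappa'^{\,\lambda})$. Give $\alpha$ the odds $\kappa'^{-\lambda}$. Then $\alpha<1/2<\beta$, so some $\tau$ gives $u=1/2$. By (2.2), $A(u)>A$ and $S(u)>S$, which contradicts (A.2).

(c) Use the same prior, with $\tau=s$. If $f(x)$ has a normal posterior with variance $d$, the Bayes predictive density minimizes the posterior expected divergence at $x$. The minimum, multiplied by $2\sigma^2$, is $\sigma^2\log(1+d/\sigma^2)$, which is asymptotic to $d$ as $d\to0$. Since $\theta_2=\mu+(1-\alpha)\Delta$, the loss on $X_2$ alone gives
$$S+A\beta(1-\beta)s^2\ge\beta(1-\alpha)^2s^2/2 .$$
Put $a=\alpha/(1-\alpha)$ and $b=(1-\beta)/\beta$, so that $ab=1/\kappa'$. Dividing by $\beta(1-\alpha)^2s^2$ and using $1-\beta\le b$, we get
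$$Sa(1+b)+Ab(1+a)^2\ge1/2 .$$
If $\kappa'>36AS$, take $a=1/(6S)$, so that $b<1/(6A)$. The left side is then below $(7/6+49/36)/6<1/2$, a contradiction. Let $\kappa'\to\kappa$. ∎

The remaining lower bounds use the argument of Brown & Low (1996), in the following form.

**Lemma 5** *Let $X$ be a fixed set and $L>0$ a fixed number. Suppose that $f'-f=z1_X$, where $nq_0(X)z^2=L\sigma^2$. Then every predictive density satisfies*
$$\sqrt{r_n(f')}+e^{L/2}\sqrt{r_n(f)}\ge\{1+o(1)\}\sqrt{q_1(X)z^2/2}.$$

**Proof.** Define a distance between conditional densities by $d^2=2\sigma^2\int H^2q_1\,dx$, and identify $f$ with $N(f(x),\sigma^2)$. Since $H^2\le\mathrm{KL}$, we have $E_fd(f,\hat p)^2\le r_n(f)$. Also
$$d(f,f')^2=4\sigma^2q_1(X)(1-e^{-z^2/8\sigma^2})\sim q_1(X)z^2/2 .$$
Under $f$, the likelihood ratio of the sample has second moment $\{1+q_0(X)(e^{z^2/\sigma^2}-1)\}^n\to e^L$. Take expectations under $f'$ in $d(f,f')\le d(f',\hat p)+d(f,\hat p)$, and apply the Cauchy–Schwarz inequality to each term. ∎

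**Proof of Theorem 3.** Part (a) is Theorem 2(a) combined with (4.1).

(b) Put $k=\sqrt\kappa\ge4$, and take
$$q_0=\frac{(k,k,1)}{2k+1},\qquad q_1=\frac{(1,16,k)}{17+k}.$$
Then $\rho\propto(1,16,\kappa)$. Let $z^2=\sigma^2(2k+1)/n$, $f=(-3z,3z,0)$ and $f'=(-3z,3z,z)$.

For $f$ and $\lambda=0$, the fitted constant is $0$. Its squared error is $153z^2/(17+k)$, and $v=\sigma^2$.

For $f'$ and $\lambda=1/4$, the weight is proportional to $(1,2,\sqrt k)$, and the fitted constant is $z$. Its squared error is $80z^2/(17+k)$, and
$$v(w)=\frac{6k(2k+1)}{(3k+\sqrt k)^2}\,\sigma^2\le2\sigma^2.$$

Since $2\sigma^2/n\le5z^2/(17+k)$, both truths have $\min_\lambda R_n\le158z^2/(17+k)$. By Lemma 5 with $L=1$, one of the two risks is at least $kz^2/\{15(17+k)\}$ for large $n$. Both truths have squared norm $O(1/n)$, so $C\ge k/2370$.

(c) In the setting of Section 2, take $\alpha=1/(1+\kappa)$ and $\beta=1/2$. With $s^2=1/\{\alpha(1-\alpha)\}$, we have
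$$(\beta-\alpha)^2s^2=K(\kappa)-1,\qquad \rho(2)-\rho(1)=(\beta-\alpha)s^2 .$$
Both strata are observed with probability tending to one. Let $\hat\theta_0$ and $\hat\theta_1$ be the fitted constants for $\lambda=0$ and $\lambda=1$. As $\lambda$ runs over $[0,1]$, WLS runs over $\hat\theta_0+\gamma(\hat\theta_1-\hat\theta_0)$, $0\le\gamma\le1$. Moreover,
$$\sqrt n\,(\hat\theta_0,\ \hat\theta_1-\hat\theta_0)/\sigma\ \Rightarrow\ \big(Z',\ \sqrt{K(\kappa)-1}\,Z\big),$$
where $Z$ and $Z'$ are independent standard normal variables.

The term $\sum_t\rho(x_t)\hat\epsilon_t^2$ equals $(1-\gamma)^2(\hat\theta_1-\hat\theta_0)^2\sum_t\rho(x_t)$ plus a term free of $\gamma$, and $n^{-1}\sum_t\rho(x_t)\to1$. The leverages are constant within strata and sum to one. Those of stratum 2 sum to $\alpha+\gamma(\beta-\alpha)+o_p(1)$. The mean squared residual in each stratum tends to $\sigma^2$. These limits are uniform in $\gamma$.

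Up to a term free of $\gamma$, the criterion therefore converges, uniformly in $\gamma$ and jointly with the estimators, to
$$\{K(\kappa)-1\}\{(1-\gamma)^2Z^2+2\gamma\}.$$
This function has the unique minimizer $\gamma=(1-Z^{-2})_+$. Hence the selected estimator, multiplied by $\sqrt n/\sigma$, converges in distribution to
$$Z'+\sqrt{K(\kappa)-1}\,(1-Z^{-2})_+Z.$$
Since $\min_\lambda R_n=\sigma^2/n$, Fatou's lemma gives (5.2). Integration by parts gives $c_*=4\{(2\pi e)^{-1/2}-P(Z>1)\}$. ∎

**Proof of Theorem 4.** (a) We first define $\mathcal A$ for $n$ observations with noise variance $S\sigma^2$. Expanding in nested $q_0$-orthonormal bases shows that $v_j$ is non-decreasing and that $v_1\ge\sigma^2\rho_-$.

For $k=0,1,\dots$, let $U_k$ be the largest model with $v_j\le2^kv_1$, stopping when $V_J$ is reached. Let $\hat g_k$ be ordinary least squares in $U_k$. Put
$$\Lambda=1+\log_2\kappa,\qquad a_k=2^{k+1}Sv_1/n,\qquad m_k=\min(a_k,\kappa a_0),\qquad\tau_k=4\sqrt{\Lambda a_k}.$$
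Set $\tilde g_0=\hat g_0$. Let $\tilde g_k$ be the projection of $\tilde g_{k-1}$ onto the $\|\cdot\|_1$-ball with centre $\hat g_k$ and radius $\tau_k$. The output of $\mathcal A$ is the last $\tilde g_k$ if $\hat\Sigma_0\ge\Sigma_0/2$ on $V_J$. Otherwise, with probability $O(e^{-cn})$, the output is zero.

Suppose that the truth is $g\in V_j$. Then $g\in U_i$ for some $i$ with $a_i\le4Sv_j/n$. Condition on a design with $\hat\Sigma_0\ge\Sigma_0/2$. For $k\ge i$, the error $\hat g_k-g$ is centred normal in $L^2(q_1)$. Its covariance has trace at most $a_k$, and operator norm at most $\min(a_k,2S\sigma^2\rho_+/n)\le m_k$. The Gaussian concentration inequality gives
$$P(\|\hat g_k-g\|_1>\sqrt{a_k}+t)\le e^{-t^2/2m_k}.$$
Since $k\min(1,\kappa2^{-k})\le\Lambda$, we have $\tau_k\ge\sqrt{a_k}+\sqrt{8km_k}$. Integrating the tail, we find that $\zeta_k=(\|\hat g_k-g\|_1-\tau_k)_+$ satisfies
$$E\zeta_k^2\le2m_ke^{-4k}\le2^{k+1}e^{-4k}a_0.$$

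We have $\|\tilde g_i-g\|_1\le\tau_i+\|\hat g_i-g\|_1$. For $k>i$, non-expansiveness gives $\|\tilde g_k-g\|_1\le\|\tilde g_{k-1}-g\|_1+\zeta_k$. By Minkowski's inequality, the conditional root mean squared error of the output is at most $\tau_i+\sqrt{a_i}+\sqrt{a_0}\le6\sqrt{\Lambda a_i}$. Hence
$$E\|\hat g-g\|_1^2\le144\,\Lambda Sv_j/n+O(e^{-cn})\|g\|_1^2 .$$

Apply (3.3) with $S=1+\sqrt{\kappa/\Lambda}$, taking $g$ to be the $L^2(q_1)$ projection of $f$ on the model that minimizes $b_n(f)$. Since $\Lambda\le2\kappa$, both resulting factors are at most an absolute constant times $\sqrt{\kappa\Lambda}$. Halving the available sample changes only the constant.

(b) Take $q_0=(\kappa,\kappa,1)/(2\kappa+1)$ and $q_1=(1,1,1)/3$. Put $L=\frac12\log\kappa\ge1$ and $\eta^2=(L\kappa)^{-1/2}$. Let $V_1$ be spanned by $(1,0,0)$, and $V_2$ by this vector and $(0,\eta,1)$. With $a=v_1/n=\sigma^2(2\kappa+1)/(3\kappa n)$,
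$$v_2/n=a\Big(1+\frac{1+\eta^2}{\eta^2+1/\kappa}\Big)\le3a/\eta^2 .$$

Let $f=0$ and $f'=(0,0,z)$, where $z^2/3=L\kappa a$. These satisfy the condition of Lemma 5. We have $b_n(f)=a$. Since $\delta_2(f')^2\le\eta^2z^2/3$, we also have $b_n(f')\le4\sqrt{L\kappa}\,a$. In the limit, Lemma 5 gives
$$\sqrt{L\kappa/2}\le\sqrt{C'}\{2(L\kappa)^{1/4}+\kappa^{1/4}\}\le3\sqrt{C'}(L\kappa)^{1/4}.$$
Thus $C'\ge\sqrt{L\kappa}/18$. ∎

**Proof of Lemma 4.** Put $w=\sqrt\rho$ and $N=\Sigma_1^{1/2}\Sigma(w)^{-1}\Sigma_0^{1/2}$, so that $\|N\|=1/\cos\omega$. Since $\Sigma(w^2)=\Sigma_1$,
$$\Sigma(w)^{-1}\Sigma(w^2)\Sigma(w)^{-1}=\Sigma_0^{-1/2}N'N\Sigma_0^{-1/2}\le\|N\|^2\Sigma_0^{-1}.$$
Hence $v(w)\le\|N\|^2v$. By Bessel's inequality,
$$\|f_w\|_1=|N\Sigma_0^{-1/2}E_0(\phi wf)|\le\|N\|\,\|wf\|_0=\|N\|\,\|f\|_1 .$$
The map $P:f\mapsto f_w$ is thus a bounded, non-zero idempotent operator on $L^2(q_1)$. Any such operator on a Hilbert space satisfies $\|I-P\|\le\|P\|$ (see Szyld, 2006). Therefore $\|f-f_w\|_1=\|(I-P)(f-f_\rho)\|_1\le\|N\|\,\delta(f)$. ∎
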